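\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\test}{\mathsf{test}}
\newcommand{\hint}{\mathsf{hint}}

\title{Policy Gradient without Smoothness:\\ The Optimal Sample Exponent for Square-Integrable Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for finding stationary policies rest on smoothness of the policy class, and the known sample exponent for H\"older scores diverges as the H\"older order tends to zero. We show that this cost can be avoided. If the score has a bounded second moment, an actor--critic method that reuses its data finds an $\eps$-stationary policy from $\tilde O(\sqrt{1+\kappa}\,\eps^{-4})$ episodes, with no dependence on smoothness, dimension or the action space. Here $\kappa$ bounds the R\'enyi divergence of the dynamics from a known reference, and $\kappa=\log|\mathcal S|$ is valid for every finite state space. We prove that the exponent $4$ is optimal over all learners and that the dependence on $\kappa$ cannot be dropped. For H\"older scores of order $\beta$, the exponent improves to $\max\{3,(4+\beta)/(1+\beta)\}$.
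\end{abstract}

\section{Introduction}

Policy gradient methods are a standard tool for reinforcement learning in large and continuous domains. Their objective $J$ is nonconcave, so the basic theoretical question is how many episodes are needed to find a parameter with $\norm{\nabla J(\theta)}\le\eps$. For smooth policy classes, $\tilde O(\eps^{-4})$ episodes suffice for the vanilla method \cite{YGL22}, and $O(\eps^{-3})$ suffice with variance reduction \cite{XGG20,PPM26}.

Zhang, Erdogdu and Garg \cite{ZEG22} extended the theory to scores that are only H\"older continuous and square integrable. Their main theorem, which also assumes ergodicity, leads to $O(\eps^{-3-1/\beta_0})$ episodes. Here $\beta_0=\min(\beta_1/4,\beta_2)\le 1/2$, where $\beta_1$ and $\beta_2$ are the H\"older orders of the Kullback--Leibler divergence and of the score. This exponent is at least $5$, and it diverges as $\beta_2\to0$. A rough objective forces short steps, and each step consumes a new batch.

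Short steps need not require new data, however. We therefore ask (i) whether \emph{square integrability of the score gives a polynomial sample complexity with no smoothness bound}, and (ii) what \emph{the best possible exponent} is.

\textbf{Summary of Contributions.} We answer both questions. Suppose that the dynamics are within R\'enyi divergence $\kappa$ of a known reference. Under the moment condition of \cite{ZEG22}, and without their H\"older and ergodicity conditions, we obtain $\E\norm{\nabla J(\hat\theta)}^2\le\eps^2$ from
\[
\tilde O\big(\sqrt{1+\kappa}\;\eps^{-4}\big)
\]
episodes (Theorem \ref{th:main}, Corollary \ref{cor:ms}). For H\"older scores the exponent is below $4$ at every order (Theorem \ref{th:holder}). Without a H\"older condition, no learner achieves an exponent below $4$, even if it knows the policy class and observes whole trajectories (Theorem \ref{th:lower}). The reference is our only hypothesis beyond those of \cite{ZEG22}. It is available in every finite state space, and without it no bound independent of both smoothness and dimension exists (Theorem \ref{th:imp}). These are results about interaction with the environment: our algorithm is not vanilla policy gradient, and its computational cost still depends on smoothness.

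We fix notation in \S2, give the assumptions and algorithms in \S3, and illustrate the assumptions in \S4. The results are stated in \S5 and compared with earlier work in \S6. Proofs are in the appendices.

\section{Background}
\subsection{Markov Decision Processes}

An MDP consists of standard Borel spaces $\mathcal S$ and $\mathcal A$, an initial law $\rho$, a transition kernel $P(\cdot|s,a)$, a reward kernel supported on $[-\alpha,\alpha]$, and a discount $\gamma\in(0,1)$. Vector norms are Euclidean, and $C$ denotes an absolute constant.

\textbf{Policies:} A parameter $\theta\in\R^N$ defines action densities $\pi_\theta(a|s)$ with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. The objective is $J(\theta)=\E\sum_{t\ge0}\gamma^tr_t$. The discounted visitation law is $d^\rho_\theta=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$.

\textbf{Episodes:} Draw $j$ with $\Pr(j\ge t)=\gamma^t$ and follow $\pi_\theta$ up to time $j$. Round the last reward to a sign $y\in\{\pm1\}$ with conditional mean $r_j/\alpha$. We call $x=(s_0,a_0,\dots,s_j,a_j,y)$ an episode, and write $p_\theta$ for its law and $\E_\theta$ for the expectation. Its mean length is $1/(1-\gamma)$. Set
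\[
f(\theta)=\E_\theta[y]=\frac{1-\gamma}{\alpha}J(\theta),\qquad \Psi_\theta(x)=\sum_{t\le j}\psi_\theta(s_t,a_t).
\]
The ratio $p_\theta/p_{\theta'}=\prod_{t\le j}\pi_\theta(a_t|s_t)/\pi_{\theta'}(a_t|s_t)$ does not involve the dynamics.

\textbf{Learners:} A learner knows the policy class, samples trajectories adaptively from $\rho$, and returns $\hat\theta$. Our algorithms use only episodes as above. Our lower bounds allow arbitrary behavior policies and fully observed trajectories of unlimited length.

\section{Algorithms}
\subsection{Policy Class}

Throughout, $\pi_\theta(a|s)$ is positive and continuously differentiable in $\theta$, and the score satisfies the usual identity $\E_{a\sim\pi_\theta(\cdot|s)}\psi_\theta(s,a)=0$. Our first condition is Assumption 2 of \cite{ZEG22}.

\begin{assumption}[Second moment]\label{as:mom}
For all $\theta$, $\E_{(s,a)\sim d_\theta^\rho}\norm{\psi_\theta(s,a)}^2\le\psi_\infty$.
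\end{assumption}

\begin{assumption}[Reference dynamics]\label{as:ref}
There are a known law $\rho_0\gg\rho$ and a known kernel $P_0\gg P$ such that, for all $s,a$,
\[
\int\frac{d\rho}{d\rho_0}\,d\rho\le e^\kappa,\qquad \int\frac{dP(\cdot|s,a)}{dP_0(\cdot|s,a)}\,dP(\cdot|s,a)\le e^\kappa .
\]
\end{assumption}

Write $\bar\kappa=1+\kappa/(1-\gamma)$. Let $q_\theta$ be the law of an episode generated by $\rho_0$, $P_0$ and $\pi_\theta$, with $y$ a fair sign. The next condition is inequality (3) of \cite{ZEG22}, with $\beta=\beta_2$. Only Theorem \ref{th:holder} uses it.

\begin{assumption}[H\"older score]\label{as:hol}
For some $\beta\in(0,1]$ and all $\theta,\theta',s,a$, we have $\norm{\psi_\theta(s,a)-\psi_{\theta'}(s,a)}\le C_\nu\norm{\theta-\theta'}^\beta$.
\end{assumption}

\textbf{Remarks:} The reference may be very inaccurate, since the density ratio enters our bounds only through its logarithm. It carries no information about rewards.

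In the algorithms and in Appendices \ref{app:reg}--\ref{app:hol} we rescale $\theta$ so that $\psi_\infty=1-\gamma$. A bound $\norm{\nabla f}\le\eps$ in these units means $\norm{\nabla J}\le\Gamma\eps$ in the original units, where
\[
\Gamma=\alpha\sqrt{\psi_\infty}\,(1-\gamma)^{-3/2}.
\]

\subsection{Policy Gradient with Replay}

Reusing episodes creates two difficulties: the iterates can overfit the stored data, and the stored data can fail to cover the current policy.

Algorithm \ref{alg:critic} addresses overfitting. It estimates the means of vector-valued queries by integrating them against a model $w_t$. The stored episodes affect the model only through noisy messages $Y_t$. The construction is a variant of private multiplicative weights \cite{HR10,GKK24}. We write $\mathrm{clip}_\delta$ for projection onto the ball of radius $\delta$.

\begin{algorithm}[ht]
\caption{Replay Critic $(p,w_1,D,\delta,M)$}\label{alg:critic}
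\begin{algorithmic}[1]
\STATE Set $n=\lceil\sqrt D/\delta^3\rceil$, $\eta=D/(M\delta^2)$, $\sigma^2=\delta^2/\eta$. Draw $X_1,\dots,X_n$ i.i.d.\ from $p$.
\FOR{$t=1,\dots,M$}
\STATE Receive an $\R^N$-valued function $\phi_t$ and set $\bar\phi_t=\phi_t\one\{\norm{\phi_t}\le1/\delta\}$.
\STATE Answer $\hat g_t=\int\bar\phi_t\,dw_t$.
\STATE Set $\bar g_t=\frac1n\sum_i\bar\phi_t(X_i)$ and $Y_t=\mathrm{clip}_\delta(\bar g_t-\hat g_t)+\sigma\xi_t$, with fresh $\xi_t\sim\mathcal N(0,I_N)$.
\STATE Set $dw_{t+1}=\exp\big(\eta\ip{Y_t}{\bar\phi_t}-\eta\delta^2\norm{\bar\phi_t}^2\big)\,dw_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:actor} addresses coverage by keeping critics of different ages. The critic at level $\ell$ is replaced every $2^{-\ell}/h$ steps, where $h$ is the step length. It handles only the episodes that are undersampled at level $\ell-1$. These have probability about $4^{-\ell}$, so critics that are replaced often need few samples.

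Given $\eps\in(0,1/2]$, let $L$ be the least positive integer with $2(L+1)2^{-L}\le\eps$, and put
\[
\lambda=\frac1{L+1},\qquad \delta=\lambda\eps,\qquad m_\ell=\min\{1,16\lambda^{-2}4^{-\ell}\},\qquad D_\ell=3\bar\kappa\,m_\ell\log\frac e{m_\ell}.
\]

\begin{algorithm}[ht]
\caption{Multiscale Replay Policy Gradient}\label{alg:actor}
\begin{algorithmic}[1]
\STATE Input $\theta_0$, $\eps$, $h$. Set $T=\lceil1/\eps\rceil/h$ and $M_\ell=2^{-\ell}/h$.
\FOR{$t=0,\dots,T-1$}
\FOR{$\ell=0,\dots,L$ such that $M_\ell$ divides $t$}
\STATE Set $z_\ell=\theta_t$ and $E_\ell=\{p_{z_\ell}/p_{z_{\ell-1}}>e^\lambda\}$, where $E_0$ is the set of all episodes.
\STATE Start a new level-$\ell$ critic with inputs $(p_{z_\ell},\,m_\ell\one_{E_\ell}q_{z_\ell},\,D_\ell,\,\delta,\,M_\ell)$.
\ENDFOR
\STATE Set $E_{L+1}=\{p_{\theta_t}/p_{z_L}>e^\lambda\}$ and $A_\ell=E_\ell\setminus\bigcup_{k>\ell}E_k$.
\STATE For each $\ell\le L$, send the query $\phi_{\ell,t}=\frac12\one_{A_\ell}\,y\,\Psi_{\theta_t}\,p_{\theta_t}/p_{z_\ell}$ to the level-$\ell$ critic.
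\STATE Let $v_t$ be twice the sum of the answers. Set $\theta_{t+1}=\theta_t+hv_t/\norm{v_t}$, with $0/0=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Learning Rates}

We call $h=2^{-k}$, with integer $k\ge L$, \emph{admissible} if two conditions hold: \textbf{(i)} $M_\ell\ge2D_\ell/\delta^2$ for all $\ell\le L$; \textbf{(ii)} $\norm{\nabla f(\theta)-\nabla f(\theta')}\le\eps$ whenever $\norm{\theta-\theta'}\le h$ and both points lie within $\lceil1/\eps\rceil$ of $\theta_0$.

Assumption \ref{as:mom} already makes $\nabla f$ continuous (Lemma \ref{lem:reg}), so every sufficiently small dyadic step is admissible. Any modulus of continuity, however crude, can be used to select one, because the number of episodes does not depend on $h$.

\section{Applications}

\begin{example}[Generalized Gaussian policies]
Let $\pi_\theta(a|s)\propto\exp(-|a-\ip{\varphi(s)}{\theta}|^{1+\beta})$ on $\R$, with bounded features $\varphi$. Assumptions \ref{as:mom} and \ref{as:hol} hold. For the shape $1+\beta=1.2$ used in the experiments of \cite{ZEG22}, their sample exponent is $8$. Under Assumption \ref{as:ref}, Theorem \ref{th:holder} gives $3.5$.
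\end{example}

\begin{example}[Nonlinear means]
Let $\pi_\theta(\cdot|s)=\mathcal N(\mu_\theta(s),1)$, where $\nabla_\theta\mu_\theta$ is bounded and continuous in $\theta$. The score is $(a-\mu_\theta)\nabla\mu_\theta$, so Assumption \ref{as:hol} fails unless $\mu_\theta$ is affine in $\theta$. Assumption \ref{as:mom} holds however rapidly $\nabla\mu_\theta$ oscillates.
\end{example}

\begin{example}[Environments]
If $\mathcal S$ is finite, the uniform reference gives $\kappa=\log|\mathcal S|$ for every MDP and every action space. For continuous states, suppose that $P(\cdot|s,a)=\mathcal N(\mu(s,a),\varsigma^2I)$, where $\mu$ is within $B$ of a known function, and similarly for $\rho$. Then $\kappa=B^2/\varsigma^2$ is valid in every dimension. Neither case requires mixing.
\end{example}

\section{Main Results}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:mom} and \ref{as:ref}, for every $\eps\in(0,1/2]$ and every admissible $h$, Algorithm \ref{alg:actor} satisfies
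\begin{equation}\label{eq:goal}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla J(\theta_t)}\le53\,\Gamma\eps
\end{equation}
and uses at most $C\sqrt{\bar\kappa}\,\eps^{-4}\log^6(1/\eps)$ episodes.
\end{theorem}

A H\"older condition lets us combine the critic with variance reduction. In the next statement, $\tilde O$ hides powers of $\log(1/\eps)$ and factors depending only on $\psi_\infty,C_\nu,\beta,\gamma$.

\begin{theorem}\label{th:holder}
Under Assumptions \ref{as:mom} and \ref{as:hol}, the algorithm of Appendix \ref{app:hol} achieves \eqref{eq:goal} with
\begin{enumerate}
\item[(i)] $\tilde O(\eps^{-\max\{3,\,1+1/\beta\}})$ episodes;
\item[(ii)] $\tilde O(\sqrt{\bar\kappa}\,\eps^{-(4+\beta)/(1+\beta)})$ episodes, if $\beta<1/2$ and Assumption \ref{as:ref} also holds.
\end{enumerate}
\end{theorem}

\textbf{Remarks:} Part (i) is the baseline given by variance reduction alone, and it needs only a subset of the hypotheses of \cite{ZEG22}. Its exponent still diverges as $\beta\to0$. Part (ii) has a strictly smaller exponent for every $\beta<1/2$.

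The criterion in \cite{ZEG22} is the squared gradient norm, which costs one more logarithm.

\begin{corollary}\label{cor:ms}
In either theorem, multiplying the number of episodes by $O(\log(1/\eps))$ gives an output with $\E\norm{\nabla J(\hat\theta)}^2\le C\Gamma^2\eps^2$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Exponent of $1/\eps$ in the number of episodes needed for $\eps$-stationarity.}
\begin{tabular}{llll}
\toprule
Result & Score & Dynamics & Exponent\\
\midrule
\cite{PPM26} & bounded, mean-square Lipschitz & any & $3$\\
\cite{ZEG22} & $L_2$, H\"older & ergodic & $3+1/\beta_0\ge5$\\
Theorem \ref{th:holder} & $L_2$, H\"older & Assumption \ref{as:ref} & $\max\{3,\frac{4+\beta}{1+\beta}\}<4$\\
Theorems \ref{th:main}, \ref{th:lower} & $L_2$ & Assumption \ref{as:ref} & $4$, optimal\\
\bottomrule
\end{tabular}
\end{table}

In the two lower bounds, the learner may know the whole family of MDPs.

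\begin{theorem}\label{th:lower}
Fix $\gamma\in(0,1)$ and $\nu>0$. For all sufficiently small $\eps$, there are a policy class and a family of MDPs satisfying Assumptions \ref{as:mom} and \ref{as:ref}, with $\alpha=\psi_\infty=1$ and $\kappa=2\log(1/\eps)$, for which the following holds. Every learner that uses at most $\eps^{-4+\nu}$ trajectories has $\Pr(\norm{\nabla J(\hat\theta)}>\eps)\ge1/2$ on some member of the family.
\end{theorem}

\begin{theorem}\label{th:imp}
For every $n$, there are a two-action policy class with $\norm{\psi_\theta}\le6$ and a family of MDPs with $\alpha=1$, differing only in $\rho$, for which the following holds. Every learner that uses $n$ trajectories has $\Pr(\norm{\nabla J(\hat\theta)}\ge1/20)\ge1/2$ on some member of the family.
\end{theorem}

Thus the exponent in Theorem \ref{th:main} cannot be lowered, and Assumption \ref{as:ref} cannot be deleted from it, even at constant accuracy.

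\section{Related Work}
\subsection{Optimization and Adaptive Data Analysis}

For smooth stochastic objectives, the optimal gradient complexities are $\eps^{-4}$ under bounded variance and $\eps^{-3}$ under mean-square smoothness \cite{ACD23}. Theorem \ref{th:lower} borrows from that work the idea that each unit of progress must wait for a rare observation. For nonsmooth objectives, one usually relaxes the goal to a small average of nearby gradients, at a cost that grows as the neighborhood shrinks \cite{CMO23,Kor26}. We bound the gradient at the returned point itself. Stationarity for stochastic convex problems is studied in \cite{ADS26}. The dyadic variance reduction in Theorem \ref{th:holder} is of the kind used in \cite{ABG23}.

Our critic builds on private multiplicative weights \cite{HR10} and its use for generalization \cite{DFH15,BNS16}. Its closest antecedent is due to Ghazi et al.\ \cite{GKK24}, who answer bounded vector queries with dimension-free error. We use the leave-one-out information bound of Feldman and Steinke \cite{FS18} and the change of measure of \cite{RZ16,XR17}. The version proved here needs only second moments, has an average error independent of the number of queries, and becomes cheaper on rare events. Algorithm \ref{alg:actor} relies on all three properties. Gradient reuse through adaptive data analysis is also studied in \cite{ZCH20,Liv22}. Theorem \ref{th:imp} is inspired by interactive fingerprinting \cite{HU14,SU15}.

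\subsection{Reinforcement Learning}

Besides \cite{ZEG22}, Bedi et al.\ \cite{BPZ21} treat H\"older scores, also with rates that deteriorate with the order. For smooth classes, Paczolay et al.\ \cite{PPM26} obtain $O(\eps^{-3})$ without the bound on importance weights assumed in \cite{XGG20}. They prove $\eps^{-4}$ and $\eps^{-3}$ lower bounds in an oracle model that hides states and actions and lets rewards depend on the parameter. They note that these bounds do not directly apply to ordinary MDP interaction. Theorem \ref{th:lower} holds in the ordinary model, for the larger class given by Assumption \ref{as:mom}. Under gradient domination and smoothness, $\tilde O(\eps^{-2})$ episodes suffice for global guarantees \cite{FBK23,CPR26}. We assume neither condition in Theorem \ref{th:main}.

\section{Discussion}

Given reference dynamics, a second moment bound on the score determines the sample exponent for stationarity, and that exponent is $4$. Several limitations remain. The critic integrates against a reweighted reference model, which uses no interaction but may be expensive, and the number of steps depends on smoothness. Our lower bound matches the exponent of $\eps$, but not the logarithms or the dependence on $\kappa$ and $\gamma$. We also do not claim that the exponent in Theorem \ref{th:holder}(ii) is optimal.

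\begin{thebibliography}{WWW99}\small
\bibitem[ABG23]{ABG23} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem[ACD23]{ACD23} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem[ADS26]{ADS26} F. Areces, J. Duchi, M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.
\bibitem[BNS16]{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
\bibitem[BPZ21]{BPZ21} A. Bedi, A. Parayil, J. Zhang, M. Wang, A. Koppel. On the sample complexity and metastability of heavy-tailed policy search in continuous control. arXiv:2106.08414.
\bibitem[CMO23]{CMO23} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
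\bibitem[CPR26]{CPR26} L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
\bibitem[DFH15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
\bibitem[FBK23]{FBK23} I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. ICML, 2023.
\bibitem[FS18]{FS18} V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.
\bibitem[GKK24]{GKK24} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. arXiv:2406.19040.
\bibitem[HR10]{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem[HU14]{HU14} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
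\bibitem[Kor26]{Kor26} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
\bibitem[Liv22]{Liv22} R. Livni. Making progress based on false discoveries. arXiv:2204.08809.
\bibitem[PPM26]{PPM26} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
\bibitem[RZ16]{RZ16} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem[SU15]{SU15} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
\bibitem[XGG20]{XGG20} P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.
\bibitem[XR17]{XR17} A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
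\bibitem[YGL22]{YGL22} R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.
\bibitem[ZCH20]{ZCH20} Y. Zhou, X. Chen, M. Hong, Z. S. Wu, A. Banerjee. Private stochastic non-convex optimization: adaptive algorithms and tighter generalization bounds. arXiv:2006.13501.
\bibitem[ZEG22]{ZEG22} M. S. Zhang, M. A. Erdogdu, A. Garg. Convergence and optimality of policy gradient methods in weakly smooth settings. AAAI, 2022. arXiv:2111.00185.
\end{thebibliography}

\appendix
\bigskip\noindent
Appendix \ref{app:reg} collects properties of the episode laws. The remaining appendices prove the four theorems in order. Notation introduced within a proof is local to it.

\section{Regularity of the Objective}\label{app:reg}

\begin{lemma}\label{lem:reg}
Under Assumption \ref{as:mom}, $\E_\theta\norm{\Psi_\theta}^2\le1$, and $f$ is continuously differentiable with $\nabla f(\theta)=\E_\theta[y\Psi_\theta]$. Moreover, for $\lambda\in(0,1]$,
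\begin{equation}\label{eq:fresh}
p_\theta\big(p_\theta/p_{\theta'}>e^\lambda\big)\le4\lambda^{-2}\norm{\theta-\theta'}^2.
\end{equation}
\end{lemma}
\begin{proof}
The scores along a trajectory are martingale differences, and $j$ is independent of the trajectory. Hence
\[
\E_\theta\norm{\Psi_\theta}^2=\sum_t\gamma^t\,\E\norm{\psi_\theta(s_t,a_t)}^2\le\psi_\infty/(1-\gamma)=1.
\]
Work in $L_2(p_{\theta_0})$ and let $u_\theta=\sqrt{p_\theta/p_{\theta_0}}$. Its pointwise gradient $u_\theta\Psi_\theta/2$ has $L_2$ norm at most $1/2$. Minkowski's inequality along a segment gives $\norm{u_\theta-u_{\theta'}}_{L_2}\le\norm{\theta-\theta'}/2$. On the event in \eqref{eq:fresh}, we have $u_\theta-u_{\theta'}\ge(1-e^{-\lambda/2})u_\theta\ge\lambda u_\theta/4$. This proves \eqref{eq:fresh}.

Next, $f(\theta+tv)-f(\theta)=\ip{y(u_{\theta+tv}+u_\theta)}{u_{\theta+tv}-u_\theta}_{L_2}$. As $t\to0$, the first factor converges strongly. The second, divided by $t$, is bounded in $L_2$ and converges pointwise, hence weakly. Thus $\partial_vf=2\ip{yu_\theta}{\partial_vu_\theta}_{L_2}=\E_\theta[y\ip v{\Psi_\theta}]$. In this inner product the first factor is strongly continuous in $\theta$, and the second is weakly continuous by the same argument. So $\partial_vf$ is continuous.
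\end{proof}

For a law $p$, an event $E$ and a finite measure $w$ on $E$, define the relative entropy
\[
\Phi(w)=\int_E\log\frac{dp}{dw}\,dp-p(E)+w(E)\ \ge0.
\]

\begin{lemma}\label{lem:ent}
Under Assumption \ref{as:ref}, if $p=p_\theta$ and $p(E)\le m$ with $m\in(0,1]$, then $\Phi(m\one_Eq_\theta)\le3\bar\kappa\,m\log(e/m)$.
\end{lemma}
\begin{proof}
The ratio $dp_\theta/dq_\theta$ is a product of $j+1$ state density ratios and a factor at most $2$ for $y$. By successive conditioning, $Z=\frac12e^{-\kappa(j+1)}dp_\theta/dq_\theta$ has $\E_\theta Z\le1$. The inequality $\log Z\le\log(1/m)+mZ$ gives $\E_\theta[\one_E\log Z]\le m\log(e/m)$. With $H=\lceil\log(1/m)/(1-\gamma)\rceil$, we also have
\[
\E_\theta[\one_E(j+1)]\le mH+\frac{\gamma^H}{1-\gamma}\le\frac{m(2+\log(1/m))}{1-\gamma}.
\]
Therefore
\[
\Phi(m\one_Eq_\theta)\le m\big(2\log(1/m)+2+\log2\big)+\frac{\kappa m(2+\log(1/m))}{1-\gamma}\le3\bar\kappa\,m\log(e/m).\qedhere
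\]
\end{proof}

\begin{lemma}\label{lem:asc}
Let $\theta_{t+1}=\theta_t+hv_t/\norm{v_t}$, and suppose that $\nabla f$ varies by at most $\omega$ along each step. Then
\[
\frac1T\sum_{t<T}\norm{\nabla f(\theta_t)}\le\frac2{Th}+\omega+\frac2T\sum_{t<T}\norm{v_t-\nabla f(\theta_t)}.
\]
\end{lemma}
\begin{proof}
For all $g$ and $v$, including $v=0$, we have $\ip g{v/\norm v}\ge\norm g-2\norm{v-g}$. Hence $f(\theta_{t+1})-f(\theta_t)\ge h(\norm{\nabla f(\theta_t)}-2\norm{v_t-\nabla f(\theta_t)}-\omega)$. Sum over $t$ and use $|f|\le1$.
\end{proof}

\section{Theorem \ref{th:main}}\label{app:main}
\subsection{Accuracy of the Critic}

\begin{prop}\label{prop:critic}
Run Algorithm \ref{alg:critic} with $\delta\in(0,1]$, $D\ge\max\{\Phi(w_1),\delta^2\}$ and $M\ge2D/\delta^2$. Suppose that $\phi_t$ is determined by $(U,Y_1,\dots,Y_{t-1})$, where $U$ is independent of the critic's samples and noise. Suppose also that every query vanishes outside $E$ and satisfies $\int\norm{\phi_t}^2dp\le1$. Then
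\[
\frac1M\sum_{t=1}^M\E\Big\lVert\hat g_t-\int\phi_t\,dp\Big\rVert\le12\delta.
\]
\end{prop}
\begin{proof}
The parameters satisfy $\eta\le1/2$, $n\ge\delta^{-2}$ and $M/\sigma^2=D/\delta^4\le n^2\delta^2$. Put $g_t=\int\bar\phi_t\,dp$. Truncation changes the mean by at most $\delta\int\norm{\phi_t}^2dp\le\delta$.

\emph{Step 1: a fixed query.} Fix $\phi$ with $\norm\phi\le1/\delta$ and $\int\norm\phi^2dp\le1$. Let
\[
V(\phi)=\sum_i\norm{\phi(X_i)}^2,\qquad S(\phi)=\Big\lVert\sum_i\phi(X_i)-n\int\phi\,dp\Big\rVert.
\]
We claim that
\begin{equation}\label{eq:mgf}
\log\E e^{\delta^2V(\phi)}\le2n\delta^2,\qquad\log\E e^{\delta S(\phi)}\le2n\delta^2.
\end{equation}
The first bound follows from $e^u\le1+2u$ on $[0,1]$. For the second we use Yurinskii's martingale argument. Let $S^{(i)}$ be $S$ with $\phi(X_i)$ replaced by zero, and let $k_i=\E[S-S^{(i)}|X_{\le i}]$. Then $|k_i|\le\norm{\phi(X_i)}$, and the $i$th Doob increment of $S$ is $k_i-\E[k_i|X_{<i}]$. Since $e^u\le1+u+u^2$ for $|u|\le1$, this increment has conditional moment generating function at most $e^{\delta^2}$ at $\delta$. Finally, $\E S\le\sqrt n\le n\delta$.

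\emph{Step 2: information in the transcript.} Let $X=(X_1,\dots,X_n)$ and $\mathcal T=(U,Y_1,\dots,Y_M)$, and let $\mathcal I=I(X;\mathcal T)$ be their mutual information. Independence of the $X_i$ gives
\[
\mathcal I=\sum_iI(X_i;\mathcal T|X_{<i})\le\sum_iI(X_i;\mathcal T|X_{-i}).
\]
The $i$th term on the right is at most the expected KL divergence of the law of $\mathcal T$ given $X$ from any law depending only on $X_{-i}$. Choose the law obtained by deleting the $i$th summand from every $\bar g_t$. Given the same past, the two Gaussian means of $Y_t$ differ by at most $\norm{\bar\phi_t(X_i)}/n$, because clipping is $1$-Lipschitz. The chain rule yields
\[
\mathcal I\le\frac1{2n^2\sigma^2}\sum_t\E V(\bar\phi_t)<\infty.
\]
The Donsker--Varadhan inequality states that $\E Z(X,\mathcal T)\le\mathcal I+\log\E e^{Z(X',\mathcal T)}$ for bounded $Z$, where $X'$ is a copy of $X$ independent of $\mathcal T$. With \eqref{eq:mgf}, it gives $\E V(\bar\phi_t)\le2n+\mathcal I/\delta^2$. Hence $\mathcal I\le n\delta^2+\mathcal I/2$, that is, $\mathcal I\le2n\delta^2$. Applying the same inequality to $\delta S(\bar\phi_t)$ gives
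\begin{equation}\label{eq:gen}
\E\norm{\bar g_t-g_t}\le4\delta\qquad\text{for every }t.
\end{equation}

\emph{Step 3: progress of the model.} Let $c_t=\mathrm{clip}_\delta(\bar g_t-\hat g_t)$ and $u=\eta\ip{c_t}{\bar\phi_t}$. Pointwise, $|u|\le1/2$ and $u^2\le\frac12\eta\delta^2\norm{\bar\phi_t}^2$. Since $\eta^2\sigma^2=\eta\delta^2$, averaging over $\xi_t$ gives
\[
\E_{\xi_t}\frac{dw_{t+1}}{dw_t}=\exp\Big(u-\tfrac12\eta\delta^2\norm{\bar\phi_t}^2\Big)\le e^{u-u^2}\le1+u.
\]
So the mass term of $\Phi$ increases in conditional expectation by at most $\eta\ip{c_t}{\hat g_t}$. The logarithmic term increases by at most $-\eta\ip{c_t}{g_t}+\eta\delta^2$. Summing over $t$ and using $\Phi\ge0$, we obtain
\[
\frac1M\sum_t\E\ip{c_t}{g_t-\hat g_t}\le\frac D{\eta M}+\delta^2=2\delta^2.
\]
With $R_t=\norm{\bar g_t-\hat g_t}$, we have
\[
\ip{c_t}{g_t-\hat g_t}\ge R_t\min(R_t,\delta)-\delta\norm{\bar g_t-g_t}\ge\delta R_t-\delta^2/4-\delta\norm{\bar g_t-g_t}.
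\]
By \eqref{eq:gen}, the average of $\E R_t$ is at most $7\delta$. Adding \eqref{eq:gen} and the truncation error completes the proof.
\end{proof}

\subsection{Policy Gradient}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Decomposition.} At time $t$, put $z_{L+1}=\theta_t$. For $1\le\ell\le L+1$, the points $z_\ell$ and $z_{\ell-1}$ are at most $M_{\ell-1}$ steps apart, so $\norm{z_\ell-z_{\ell-1}}\le2^{1-\ell}$. By \eqref{eq:fresh}, $p_{z_\ell}(E_\ell)\le m_\ell$. This also holds for $\ell=0$, since $m_0=1$.

The sets $A_0,\dots,A_L,E_{L+1}$ partition the episodes. On $A_\ell$, each ratio $p_{z_k}/p_{z_{k-1}}$ with $k>\ell$ is at most $e^\lambda$, so $p_{\theta_t}/p_{z_\ell}\le e$. Lemma \ref{lem:reg} then gives $\E_{z_\ell}\norm{\phi_{\ell,t}}^2\le e/4\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:dec}
\Big\lVert\nabla f(\theta_t)-2\sum_{\ell\le L}\E_{z_\ell}\phi_{\ell,t}\Big\rVert=\norm{\E_{\theta_t}[\one_{E_{L+1}}y\Psi_{\theta_t}]}\le\sqrt{m_{L+1}}\le\eps.
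\end{equation}

\emph{Accuracy.} Fix one level-$\ell$ critic and condition on everything that precedes its creation. The points $z_\ell,z_{\ell-1}$ and the event $E_\ell$ stay fixed during its life. Minimality of $L$ gives $4L2^{-L}>\eps$, so $m_\ell\ge\eps^2$ and $D_\ell\ge\delta^2$. Lemma \ref{lem:ent} gives $\Phi(w_1)\le D_\ell$.

Generate the samples and noise of all other critics from independent random seeds, and let $U$ collect these seeds. The rest of the algorithm sees the fixed critic only through its answers. These are functions of its queries and its earlier messages. By induction, each of its queries is therefore a function of $U$ and its earlier messages, and Proposition \ref{prop:critic} applies.

At each level, the lives of the critics partition $\{0,\dots,T-1\}$. Together with \eqref{eq:dec}, this gives
\[
\frac1T\sum_t\E\norm{v_t-\nabla f(\theta_t)}\le24(L+1)\delta+\eps=25\eps.
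\]
Lemma \ref{lem:asc}, with $Th\ge1/\eps$ and $\omega=\eps$, yields \eqref{eq:goal}.

\emph{Episodes.} There are $\lceil1/\eps\rceil2^\ell$ critics at level $\ell$. Each draws at most
\[
2\sqrt{D_\ell}/\delta^3\le C\,2^{-\ell}(L+1)^4\eps^{-3}\sqrt{\bar\kappa\log(e/\eps^2)}
\]
episodes. Sum over $\ell\le L$ and use $L=O(\log(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ms}]
Make $k=\lceil2\log_2(1/\eps)\rceil$ independent runs, and take a uniformly random iterate $\theta^{(i)}$ from each. By Markov's inequality, $\min_i\norm{\nabla f(\theta^{(i)})}\le106\eps$ except with probability $\eps^2$. Since $\norm{\nabla f}\le1$, the second moment of this minimum is $O(\eps^2)$.

Estimate each gradient by averaging $y\Psi$ over $\lceil k/\eps^2\rceil$ new episodes. The errors $e_i$ satisfy $\E\max_i\norm{e_i}^2\le\eps^2$. Return the candidate with the smallest estimated norm. Its true gradient norm exceeds the minimum by at most $2\max_i\norm{e_i}$.
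\end{proof}

\section{Theorem \ref{th:holder}}\label{app:hol}

Let $H=\lceil2\log(1/\eps)/(1-\gamma)\rceil$, $B=\{j<H\}$ and $g(\theta)=\E_\theta[\one_By\Psi_\theta]$. Then $\norm{g-\nabla f}\le\gamma^{H/2}\le\eps$. On $B$, the map $\theta\mapsto\Psi_\theta$ is $\beta$-H\"older with constant $\Lambda=\max\{1,HC_\nu\}$. Put $r=1/(3\Lambda)$ and $K=90\Lambda^2$. For a center $z$, define $W_u=p_{z+u}/p_z$ and $F_{z+u}=\one_ByW_u\Psi_{z+u}$, so that $\E_zF_\theta=g(\theta)$.

\begin{lemma}\label{lem:inc}
If $\norm u,\norm{u'}\le r$, then $\norm{F_{z+u}-F_{z+u'}}_{L_2(p_z)}\le K\norm{u-u'}^\beta$.
\end{lemma}
\begin{proof}
We work on $B$. For $\norm v\le3r$,
\begin{equation}\label{eq:tilt}
|\log W_v-\ip v{\Psi_z}|\le\Lambda\norm v^{1+\beta}\le1.
\end{equation}
Thus $W_u^2\le e^3W_{2u}$, and $W_u(\Psi_{z+u}-\Psi_{z+u'})$ has $L_2$ norm at most $e^{3/2}\Lambda\norm{u-u'}^\beta$.

It remains to bound $(W_u-W_{u'})\Psi_{z+u'}$. Let $\mathbf e$ be a unit vector and $\norm v\le r$. We have $\partial_{\mathbf e}W_v=W_v\ip{\mathbf e}{\Psi_{z+v}}$ and $r|\ip{\mathbf e}{\Psi_{z+v}}|\le1+|\ip{r\mathbf e}{\Psi_z}|$. Using $(1+|a|)^2\le2(e^a+e^{-a})$ and \eqref{eq:tilt}, we get
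\[
(\partial_{\mathbf e}W_v)^2\le2e^3r^{-2}(W_{2v+r\mathbf e}+W_{2v-r\mathbf e}).
\]
For $\norm{v'}\le3r$, Lemma \ref{lem:reg} and the H\"older bound give
\[
\E_z[\one_BW_{v'}\norm{\Psi_{z+u'}}^2]=\E_{z+v'}[\one_B\norm{\Psi_{z+u'}}^2]\le(1+\Lambda(4r)^\beta)^2\le9\Lambda^2.
\]
Integrating from $u'$ to $u$ bounds the remaining $L_2$ norm by $18e^{3/2}\Lambda^2\norm{u-u'}$. The claim follows because $\norm{u-u'}\le1$ and $19e^{3/2}\le90$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:holder}]
\emph{Algorithm.} Let $r_\ell=r2^{-\ell}$ and $\delta=\eps/(L+1)$, with $L$ chosen below. Take normalized steps of length $h=r2^{-k}$, where $k\ge L$ and $Kh^\beta\le\eps$. For $0\le\ell\le L$, reset $z_\ell$ to the current iterate every $r_\ell/h$ steps. Run for $\lceil1/(r\eps)\rceil$ periods of level $0$. Using the center $z=z_0$, write
\[
g(\theta_t)=g(z_0)+\sum_{\ell=1}^L\big(g(z_\ell)-g(z_{\ell-1})\big)+\big(g(\theta_t)-g(z_L)\big).
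\]
The direction $v_t$ is the sum of estimates of these terms.

When $z_0$ is reset, average $F_{z_0}$ over $\lceil\delta^{-2}\rceil$ new episodes from $p_{z_0}$. When $z_\ell$ is reset, $\ell\ge1$, average $F_{z_\ell}-F_{z_{\ell-1}}$ over $\lceil K^2r_{\ell-1}^{2\beta}/\delta^2\rceil$ new episodes from $p_{z_0}$. By Lemmas \ref{lem:reg} and \ref{lem:inc}, each estimate has expected error at most $\delta$. Their cost per level-$0$ period is
\begin{equation}\label{eq:cost}
\tilde O\big(2^L+\eps^{-2}\max\{1,2^{(1-2\beta)L}\}\big).
\end{equation}

\emph{Case (i).} Take the least $L$ with $Kr_L^\beta\le\eps$, and estimate the last term by zero. Its error is at most $\eps$. Since $2^L=\tilde O(\eps^{-1/\beta})$, the cost \eqref{eq:cost} is $\tilde O(\eps^{-2}+\eps^{-1/\beta})$.

\emph{Case (ii).} Take the least $L$ with $2^L\ge\eps^{-1/(1+\beta)}$, and put $\delta'=\min\{1,\eps/(Kr_L^\beta)\}$. Decrease $h$ so that $r/h\ge6\bar\kappa/\delta'^2$. In each level-$0$ period, start a critic with inputs $(p_{z_0},q_{z_0},3\bar\kappa,\delta',r/h)$. Send it the queries $(F_{\theta_t}-F_{z_L})/(Kr_L^\beta)$ and multiply its answers by $Kr_L^\beta$.

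Lemma \ref{lem:ent} with $m=1$ and Lemma \ref{lem:inc} verify the hypotheses of Proposition \ref{prop:critic}, where $U$ collects the seeds of the other samples. The last term is thus estimated with average expected error at most $12\eps$. The critic uses $\tilde O(\sqrt{\bar\kappa}\,2^{-3\beta L}\eps^{-3})$ episodes. Both this and \eqref{eq:cost} are $\tilde O(\sqrt{\bar\kappa}\,\eps^{-3/(1+\beta)})$.

\emph{Conclusion.} In both cases the average of $\E\norm{v_t-\nabla f(\theta_t)}$ is at most $14\eps$. Along a step, $\nabla f$ varies by at most $2\eps+Kh^\beta\le3\eps$. Lemma \ref{lem:asc} gives \eqref{eq:goal}. Multiplying the costs by the $\tilde O(1/\eps)$ periods gives the episode counts.
\end{proof}

\section{Theorem \ref{th:lower}}

The learner will have to discover about $\eps^{-2}$ passwords, each of which takes about $\eps^{-2}$ trajectories. Arranging the passwords in a tree keeps the score moment bounded at every parameter.

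\subsection{Construction}

Fix a depth $L$, let $b$ be sufficiently large in terms of $L$ and $\gamma$, and put $\zeta=1/(8b)$ and $\T=\R/2\pi\mathbb Z$. Take the complete ordered $b$-ary tree of depth $L$, and write $|v|$ for the depth of a node. Each non-root node $v$ has a password $w_v\in\T^b$. The passwords index the family of MDPs.

For a guess $a\in\T^b$, let $\chi_v^\pm(a)$ indicate that at least $b/4$ coordinates satisfy $\pm\cos(a_i-w_{v,i})\ge\cos(\pi/8)$. The guess is \emph{accepted} if $\chi_v^+=1$ or $\chi_v^-=1$.

The states are $\test(u)$ for internal $u$, $\hint(v)$ for non-root $v$, and an absorbing state $\bot$ with reward zero. For a leaf $v$, $\test(v)$ means $\hint(v)$. Also, $\hint(\mathrm{root})$ means $\bot$. The initial state is $\test(\mathrm{root})$, and an action is a list of $b$ guesses.

At $\test(u)$, the action contains one guess for each child $v$ of $u$. The reward is $\frac1b\sum_v(\chi_v^+-\chi_v^-)$, and the next state is chosen as follows.
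\begin{itemize}
\item With probability $\zeta$ there is a \emph{main move}. It leads to $\test(v)$ for the first child $v$ whose guess is rejected, or to $\hint(u)$ if all are accepted.
\item With probability $\zeta$ there is a \emph{side move}. A child $v$ is drawn uniformly. The move leads to $\hint(v)$ if its guess is accepted, and to $\bot$ otherwise.
\item With the remaining probability the next state is $\bot$.
\end{itemize}
At $\hint(v)$, the first guess $a$ earns $\frac1b\sum_i\cos(a_i-w_{v,i})$, and the next state is $\bot$.

Let $Z$ have density $k(z)\propto e^{\lambda\cos z}$ on $\T$, where $\lambda>0$ is an absolute constant with $\Pr(|Z|\le\pi/16)\ge3/4$. The parameter has a block $\theta_v\in\R^b$ for each non-root node. The policy's guess for $v$ has independent coordinates
\[
a_i=c_v\theta_{v,i}+Z_i\pmod{2\pi},\qquad c_v=\frac{\zeta^{-|v|/2}}{4\lambda\sqrt L\,b^{3/2}}.
\]
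Different guesses are independent, and unused guesses are uniform.

Blocks of depth $\ell$ are used only at tests of depth $\ell-1$ and at hints of depth $\ell$. Each of these two sets of states is visited at most once, with probability at most $\zeta^{\ell-1}$. At such states $\norm{\psi_\theta}^2\le b^2\lambda^2c_v^2$. Depth $\ell$ therefore contributes at most $2\zeta^{\ell-1}b^2\lambda^2c_v^2=1/L$ to the score moment. Thus Assumption \ref{as:mom} holds with $\psi_\infty=1$.

\subsection{Stationary Points}

Write $\vartheta_{v,i}=c_v\theta_{v,i}-w_{v,i}$ and $\mu=\E\cos Z>0$. Let $P_v$ be the probability that $\pi_\theta$ visits $\hint(v)$.

\begin{lemma}\label{lem:mono}
For all $v$ and $i$, $|\partial J/\partial\theta_{v,i}|\ge\gamma^LP_v\,c_v\,\mu\,|\sin\vartheta_{v,i}|/b$.
\end{lemma}
\begin{proof}
By the policy gradient formula, the derivative is the sum of a term from $\hint(v)$ and a term from the parent's test. Each term is the discounted visit probability times the derivative of $\E_aQ(s,a)$, with the action-value function $Q$ held fixed. At the hint this derivative is $-c_v\mu\sin(\vartheta_{v,i})/b$, and any visit occurs by time $L$. It suffices to show that the test term has the same sign or vanishes.

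All state values have magnitude at most $1/(1-2\zeta)\le2$. Changing the action at a test therefore changes the expected next value by at most $8\zeta=1/b$. Fix every action coordinate except coordinate $i$ of the guess for $v$. As $\cos(a_i-w_{v,i})$ increases, the transition law changes only when $\chi_v^+$ rises or $\chi_v^-$ falls. Either change adds $1/b$ to the reward. So $Q$ is a nondecreasing step function of this cosine.

Such a function is a constant plus a nonnegative combination of indicators of arcs $\{|a_i-w_{v,i}|\le r\}$ with $r\in[0,\pi]$. Finally,
\[
\frac d{d\vartheta}\Pr(|\vartheta+Z|\le r)=k(r+\vartheta)-k(r-\vartheta),
\]
which has the sign of $\cos(r+\vartheta)-\cos(r-\vartheta)=-2\sin r\sin\vartheta$.
\end{proof}

\begin{lemma}\label{lem:open}
If $\norm{\nabla J(\theta)}\le b^{-L/2-4}$, then with probability at least $3/4$ all guesses of $\pi_\theta$ at the root are accepted.
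\end{lemma}
\begin{proof}
Call $v$ \emph{aligned} if $|\sin\vartheta_{v,i}|\le\sin(\pi/16)$ for all $i$. Then at least $b/2$ of these angles are within $\pi/16$ of $0$, or at least $b/2$ are within $\pi/16$ of $\pi$. One of the two counts defining $\chi_v^\pm$ thus has mean at least $3b/8$. By Hoeffding's inequality, the guess is rejected with probability at most $e^{-b/32}\le1/(4b)$.

If $v$ is not aligned and $P_v\ge(\zeta/2)^{|v|+1}$, then Lemma \ref{lem:mono} gives $\norm{\nabla J}\ge c(L,\gamma)\,b^{-L/2-7/2}$ with $c(L,\gamma)>0$. For large $b$ this contradicts the hypothesis. Hence
\begin{equation}\label{eq:al}
P_v\ge(\zeta/2)^{|v|+1}\quad\Longrightarrow\quad v\text{ is aligned}.
\end{equation}

We prove the following by induction from the deepest internal nodes upward: if $\test(u)$ is visited with probability at least $(\zeta/2)^{|u|}$, then all children of $u$ are aligned. Suppose instead that $v$ is the first child that is not aligned.

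If its guess is accepted with probability at least $1/3$, the side move gives $P_v\ge(\zeta/2)^{|u|}\zeta/(3b)\ge(\zeta/2)^{|v|+1}$. Otherwise $v$ is the first rejected child with probability at least $\frac34\cdot\frac23$, so $\test(v)$ is visited with probability at least $(\zeta/2)^{|v|}$. If $v$ is a leaf, this bounds $P_v$ from below. If $v$ is internal, its children are aligned by induction, and the main move gives $P_v\ge(\zeta/2)^{|v|}\cdot\frac34\zeta$. Every case contradicts \eqref{eq:al}.

Applying the statement at the root proves the lemma.
\end{proof}

\subsection{Number of Trajectories}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Draw the passwords independently and uniformly, and let the learner use $n\le b^{2L}$ trajectories. At the end, draw one further list of root guesses from $\pi_{\hat\theta}$. Call $v$ \emph{revealed} once $\hint(v)$ has been visited.

Consider a modified experiment in which $\chi_v^\pm$ is replaced by $0$ while $v$ is unrevealed. In this experiment, an unrevealed password is uniform given the history. Each of the two counts for a guess is then binomial with parameters $b$ and $1/8$. So the guess would have been accepted with probability at most $2e^{-b/32}$. Under the natural coupling, the two experiments differ with probability at most $2(nL+1)b\,e^{-b/32}\le1/8$.

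In the modified experiment, a node can first be revealed only by a main move. An internal node is therefore revealed only after all its children. If the final guesses are all accepted, then all $b^L$ leaves have been revealed. A trajectory reveals at most one new leaf, and doing so requires $L$ consecutive main moves. By Markov's inequality, all leaves are revealed with probability at most $n\zeta^L/b^L\le1/8$.

In the real experiment, the final guesses are thus all accepted with probability at most $1/4$. Lemma \ref{lem:open} gives $\Pr(\norm{\nabla J(\hat\theta)}\le b^{-L/2-4})\le1/3$. The same bound holds for some fixed choice of passwords.

Choose $L$ with $4L/(L+8)>4-\nu$, and let $b=\lfloor\eps^{-2/(L+8)}\rfloor$. For small $\eps$ we have $\eps\le b^{-L/2-4}$ and $b^{2L}\ge\eps^{-4+\nu}$. There are at most $4b^L\le\eps^{-2}$ states, so the uniform reference satisfies Assumption \ref{as:ref} with $\kappa=2\log(1/\eps)$.
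\end{proof}

\section{Theorem \ref{th:imp}}

The objective has $n+1$ stages. Making one stage stationary forces the parameter to overfit at least one sample. At that parameter, the overfitted sample carries no information about later stages.

\subsection{Construction}

Put $K=n+1$, $c=1/12$, $\sigma=c/(30K)$, $\tau=\sigma^2/(100K^2)$ and $\tau_k=(2(K-k)+4)\tau$. Stage $k\le K$ has angles $z_k\in\T^{d_k}$ and $t_k\in\T$, and we write $\vartheta=(z_1,t_1,\dots,z_K,t_K)$. Stage $k$ also has finitely many smooth functions $\varphi_{k,o}$ of the angles of earlier stages, with $\sum_o\varphi_{k,o}^2=1$. We call $o$ a cell, and fix a point $\vartheta_{k,o}$ in the support of $\varphi_{k,o}$. The cells and the dimensions $d_k$ are chosen below.

A state is an array $s=(s_{k,o})$ with $s_{k,o}\in\R^{d_k}$. For any such array, applying scalar functions coordinatewise, define
\[
s_k(\vartheta)=\sum_o\varphi_{k,o}(\vartheta)s_{k,o},\quad \ell_k=\frac{\ip{\sin2z_k}{s_k(\vartheta)}}{d_k},\quad e_k=\sin(t_k-\ell_k),\quad M_k=\max_{k'<k}|e_{k'}|,
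\]
with $M_1=0$. The family is indexed by an array $v$. A state from $\rho_v$ is generated stage by stage as
\[
s_{k,o}=\one\{M_k(\vartheta_{k,o},s)\le\tau_k\}\,v_{k,o}+\sigma\xi_{k,o},
\]
where $\xi$ is a standard Gaussian array. The indicator depends only on earlier stages. When it equals one, we call $s$ \emph{informed} in that cell.

Let $\Xi$ be a periodic antiderivative of $\tanh(\sin(\cdot)/\tau)$, and define
\[
f_{2k-1}=d_k^{-1/2}\sum_i\big(\cos z_{k,i}+\tanh(s_k(\vartheta)_i)\sin z_{k,i}\big),\qquad f_{2k}=\Xi(t_k-\ell_k).
\]
The function $f_j$ depends only on the first $j$ of the $2K$ blocks of $\vartheta$. Its gradient $G_j$ in block $j$ is
\[
G_{2k-1}=d_k^{-1/2}\big(\tanh(s_k(\vartheta))\cos z_k-\sin z_k\big),\qquad G_{2k}=\tanh(e_k/\tau),
\]
so $\norm{G_j}^2\le2$. Take a smooth $\omega:\R\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\omega_j=\omega(\sum_{i<j}\norm{G_i}^2)$. Then $\sum_j\omega_j^2\norm{G_j}^2\le4$.

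For $s$ in a compact set $\mathcal K$ chosen below, let
\[
F(\theta,s)=\sum_j\lambda_j\omega_jf_j,\qquad\text{evaluated at }\vartheta_j=\theta_j/\lambda_j.
\]
Set $F=0$ for other $s$. Block $j$ of $\nabla F$ is $\omega_jG_j$ plus terms carrying factors $\lambda_{j'}/\lambda_j$ with $j'>j$. By compactness, we can choose $\lambda_1\gg\lambda_2\gg\dots>0$ so that $|F|\le1/2$ and
\begin{equation}\label{eq:block}
\norm{\nabla F-(\omega_jG_j)_j}\le c/10\qquad\text{for all $\theta$ and all }s\in\mathcal K.
\end{equation}
In particular $\norm{\nabla F}\le3$. The policy selects $a\in\{\pm1\}$ with probability $(1+aF)/2$, the reward is $a$, and the process is then absorbed with zero reward. Thus $\norm{\psi_\theta}\le6$ and $J(\theta)=\E_{s\sim\rho_v}F(\theta,s)$.

\subsection{A Good Event}

Let $v$ be standard Gaussian. Let $s^1,\dots,s^n$ be the learner's initial states, which are all the information it receives about $v$. Let $s^0$ be one more draw from $\rho_v$, and let $\xi^i$ be the noise in $s^i$. The indicators of being informed are functions of the observed states. So, given $s^1,\dots,s^n$, the coordinates of $v$ are independent Gaussians with variance at most $1$ and mean
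\[
\bar v_{k,o}=\frac1{m_{k,o}+\sigma^2}\sum_{i\ge1\text{ informed in }(k,o)}s^i_{k,o},
\]
where $m_{k,o}$ is the number of terms. Consider the following conditions, for all $k\le K$ and $0\le i\le n$.
\begin{enumerate}
\item[(a)] $M_k(\cdot,s^i)$ varies by at most $\tau$ on the support of each $\varphi_{k,o}$.
\item[(b)] For all $\vartheta$, $\norm{\xi^i_k(\vartheta)}^2\le4d_k$. Also, over the coordinates $u$ of $v_k(\vartheta)$, the average of $u\tanh u$ is at least $1/2$ and the average of $(1+|u|)^2$ is at most $4$.
\item[(c)] At the learner's output, $|\ell_k(\xi^0)|\le\tau$ and $|\ell_k(v)-\ell_k(\bar v)|\le\tau$.
\item[(d)] $s^0\in\mathcal K$.
\end{enumerate}
We can make these hold together with probability at least $0.999$, for every learner. Proceed in the order $k=1,\dots,K$. The law of the continuous function $M_k(\cdot,s^i)$ is fixed by earlier stages, so sufficiently fine cells make the failure probability of (a) arbitrarily small.

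Next take $d_k$ large. Condition (b) follows from the uniform law of large numbers over the unit sphere of coefficient vectors $(\varphi_{k,o})_o$. Indeed, a standard normal $u$ satisfies $\E(1+|u|)^2<4$ and $\E[u\tanh u]=\E\operatorname{sech}^2u\ge\E e^{-u^2}=3^{-1/2}$. Both quantities in (c) are centered Gaussians of variance at most $1/d_k$, given the learner's data and randomness. After all stages, choose $\mathcal K$ and then the $\lambda_j$.

\subsection{The Gradient at the Output}

\begin{proof}[Proof of Theorem \ref{th:imp}]
Work on the good event and evaluate everything at the learner's output. Write $G_j^*$ for $G_j$ with $v$ in place of $s$.

\emph{Step 1: $\sum_j\norm{G_j^*}^2>c^2$.} Suppose not. Since $c<\tanh1$, we have $|e_k(v)|\le\tau$ for all $k$. For scalars $u,z$ and $g=\tanh u\cos z-\sin z$, expansion gives $g^2\ge\tanh^2u-\tanh u\sin2z$. Multiplying by $u\coth u\in[1,1+|u|]$ gives
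\[
u\sin2z\ge u\tanh u-(1+|u|)g^2.
\]
Average over coordinates, and use (b), $|g|\le\sqrt2$ and Cauchy--Schwarz. This yields $\ell_k(v)\ge\frac12-3\norm{G^*_{2k-1}}\ge\frac14$.

Call sample $i\ge1$ \emph{spent at stage $k$} if $M_k(s^i)>\tau_k+\tau$. A spent sample stays spent. We claim that every stage spends a new sample, which is impossible because $K>n$.

If an unspent sample has $M_k(s^i)>\tau_k-\tau=\tau_{k+1}+\tau$, it is spent at stage $k+1$. Otherwise, by (a), the informed samples in each cell with $\varphi_{k,o}\ne0$ are exactly the $m$ unspent ones. By (c),
\[
\sum_{i\text{ unspent}}\ell_k(s^i)=(m+\sigma^2)\ell_k(\bar v)\ge(m+\sigma^2)(\ell_k(v)-\tau).
\]
Hence $m\ge1$, and some unspent $i$ satisfies $\ell_k(s^i)-\ell_k(v)\ge\sigma^2/(5n)-\tau\ge19K\tau$. By (b), this difference is at most $2\sigma\le1$. Therefore
\[
|e_k(s^i)|\ge\sin\big(\ell_k(s^i)-\ell_k(v)\big)-|e_k(v)|\ge(9K-1)\tau>\tau_{k+1}+\tau.
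\]
So sample $i$ is spent at stage $k+1$, which proves the claim.

\emph{Step 2: the fresh state.} Let $j^*$ be the first index with $\sum_{j\le j^*}\norm{G_j^*}^2>c^2$. We show by induction that, for each $k$ with $2k-1\le j^*$, the state $s^0$ is informed in all cells with $\varphi_{k,o}\ne0$. For $k'<k$, minimality of $j^*$ gives $|e_{k'}(v)|\le\tau$. The induction hypothesis and (c) give $|\ell_{k'}(s^0)-\ell_{k'}(v)|\le\sigma\tau$. Hence $M_k(s^0)\le2\tau\le\tau_k-\tau$, and (a) completes the induction.

For these $k$ we have $s_k^0=v_k+\sigma\xi_k^0$. By (b) and (c),
\[
\norm{G_{2k-1}(s^0)-G^*_{2k-1}}\le2\sigma,\qquad|G_{2k}(s^0)-G^*_{2k}|\le\sigma.
\]
The first $j^*$ blocks of $G(s^0)$ and $G^*$ thus differ by at most $3K\sigma=c/10$ in total. It follows that $\omega_j=1$ at $s^0$ for all $j\le j^*$. Let $\mathbf e$ be the unit vector along $(G_j^*)_{j\le j^*}$, padded with zeros. By \eqref{eq:block},
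\[
\ip{\mathbf e}{\nabla F(\hat\theta,s^0)}\ge4c/5=1/15.
\]
The vector $\mathbf e$ does not depend on $s^0$. With probability at least $1/2$ over everything except $s^0$, the good event has conditional probability at least $0.998$. In that case
\[
\norm{\nabla J(\hat\theta)}\ge0.998/15-3\cdot0.002>1/20.
\]
Averaging over $v$ produces the required member of the family.
\end{proof}

\end{document}
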